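\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{alg}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\dist}{\operatorname{dist}}

\title{The Worst-Case Cost of Aligning Optics on a Beam with $k$ Fluctuating Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
X-ray optics are aligned by searching for a position of high transmission, using one noisy reading per pulse. At a free electron laser, the intensity and mode content of the beam change during the search. We determine how many pulses this can cost. In our model a reading combines $k$ unknown transmission profiles. Their amplitudes vary arbitrarily within a bounded convex set, over an arbitrary bounded background, and the acceptable positions stay fixed. Suppose that a procedure succeeds with $N$ pulses on every steady beam from that set, under martingale noise of bounded variance, with unknown background and with the gain known only to a factor of two. For fixed $k$, we convert it into a procedure that succeeds on the fluctuating beam with $N^{(k+1)/2}$ pulses, up to logarithmic factors. No smoothness in time and no assumption on the shape of the profiles is needed. We also construct problems for which this exponent is necessary, even with noiseless readings and amplitudes announced in advance. Thus a fluctuating intensity and background cost only logarithms, and each further mode costs a factor of $\sqrt N$ in the worst case.
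\end{abstract}

\section{Introduction}\label{sec:intro}

To align a compound refractive lens, one moves it until as much of the beam as possible reaches a detector. On a steady source this is a problem in noisy derivative-free optimization, for which many methods exist. On an X-ray free electron laser (XFEL), two readings may differ because the lens moved or because the beam changed. Only one position can be read at a time, so the two causes are easily confused.

Breckling et al.\ \cite{breckling} model a reading as $T(t)f(x)$ plus noise, where $f$ is the transmission and $T$ is an unknown amplitude. They interleave the samples of a difference stencil with samples at its center, and they bound the error of the corrected gradient when $T$ has four derivatives. The aim is to let a method designed for a steady beam run on a fluctuating one. They also point out that the spatial mode of an XFEL fluctuates, which a single amplitude does not describe.

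This raises a general question. Can every steady-beam method be corrected, and at what price? We study it for readings of the form
\begin{equation}\label{eq:model}
G_t=\sum_{i=1}^k T_i(t)f_i(x_t)+B(t)+\varsigma_t .
\end{equation}
Here $x_t$ is the position at pulse $t$, $f_i$ is the unknown transmission of the $i$th mode, $T_i$ is the amplitude of that mode, $B$ is a background, and $\varsigma_t$ is noise. As in \cite{breckling}, we seek a position that is acceptable at all times. The amplitudes range over a convex set. They may jump from pulse to pulse and may react to earlier readings.

Several special cases have been studied as bandit problems. Lykouris, Mirrokni and Paes Leme \cite{lykouris} treat finitely many positions under one adversarial amplitude. Adversarial backgrounds are treated for linear models in \cite{krishnamurthy} and for best-arm identification in \cite{zierahn}. Arbitrary sequences of convex losses can be handled \cite{bakhtiari}, but even the Gaussian lens model of \cite{simons} is not concave. For general classes, Hanneke and Wang \cite{hanneke} characterize when adversarial learning is possible at all. The closest quantitative work is that of Chen and Rakhlin \cite{chen}, who allow an adversary to move within an unknown constraint set. Their upper and lower bounds are separated by a factor depending on the size of the class, so they do not bound the fluctuating cost in terms of the steady cost alone.

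We prove such a bound and show that its exponent is optimal. Suppose $N$ pulses suffice on every steady beam, with unknown background, gain known to a factor of two, and martingale noise of bounded variance. For fixed $k$, the number of pulses needed on the fluctuating beam is then at most
\begin{equation}\label{eq:law}
N^{(k+1)/2}
\end{equation}
up to logarithmic factors, and for some problems it is this large. When $k=1$, every such method can be corrected for a simultaneously fluctuating amplitude and background at polylogarithmic cost. When $k=2$, no universal correction is that cheap, and the exponent is $3/2$.

The proof combines several known tools: randomized telescoping sums \cite{rhee}, queries with a tolerance \cite{kearns}, clipped means in the style of Catoni \cite{catoni}, calibrated forecasting through Blackwell's approachability argument \cite{blackwell,foster,mannor}, and the determinant argument that bounds the eluder dimension of linear models \cite{russo}. The lower bound uses a chain of secrets that must be learned in order, a device familiar from parallel optimization \cite{nemirovski}. Our contributions are the reduction, which never knows the amplitudes or the modes, and a multiscale masking of the chain that matches it.

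Section~\ref{sec:scheme} defines the model and the correction, and states the upper bound. Section~\ref{sec:hard} builds the matching example. Section~\ref{sec:concl} discusses the scope of the results. The proofs are in the appendices.

\section{Constructing the Mode-Correcting Scheme}\label{sec:scheme}

Let $\Omega$ be a standard Borel space of positions. We write $E$ for expectation, $P$ for probability and $\|\cdot\|$ for the Euclidean norm. The number of modes $k\ge1$ and a failure probability $\delta\in(0,1/3)$ are fixed. Unspecified constants depend only on $k$ and $\delta$.

\begin{definition}[Alignment Problem]\label{def:problem}
An \emph{instance} with $k$ modes consists of a measurable map $\bff=(f_1,\dots,f_k):\Omega\to[0,1]^k$, a nonempty convex set $W\subset\{w\in\R^k:\|w\|_1\le1\}$, and a measurable set $\Omega^*\subset\Omega$ of \emph{acceptable} positions. A \emph{problem} is a family of instances.

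A \emph{procedure} knows the problem but not the instance. It chooses positions adaptively, possibly at random, observes \eqref{eq:model}, and returns a position. It \emph{fails} if that position is not in $\Omega^*$. Conditionally on everything up to and including the choice of $x_t$, the noise $\varsigma_t$ has mean zero and variance at most one. Its law is otherwise arbitrary.
\end{definition}

\begin{definition}[Fluctuating and Steady Beams]\label{def:beams}
Write $\bT=(T_1,\dots,T_k)$. On a \emph{fluctuating beam}, $\bT(t)\in W$ and $B(t)\in[-1,1]$ may depend on the instance and on everything before pulse $t$. They do not depend on the fresh coins tossed to choose $x_t$. On a \emph{steady beam}, $B\in[-1,1]$ is an unknown constant and $\bT$ is an unknown constant element of
\[
W'=\{w/\alpha:\ w\in W,\ 1\le\alpha\le2\}.
\]
\end{definition}

A typical choice is $W=\{w\ge0:\kappa\le\sum_iw_i\le1\}$ for some $\kappa>0$, with $\Omega^*$ the set of positions that are nearly optimal for every mode. Independent, identically distributed pointing jitter is covered by replacing each $f_i$ with its average over the jitter and counting the remainder as noise, after a change of units if necessary.

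For the rest of this section, $\A$ is a procedure that takes between $1$ and $N$ readings, where $N\ge2$. We assume that it fails with probability at most $\delta$ for every instance, steady beam and admissible noise. Set
\[
h=\lceil\log_4(4N/\delta)\rceil,\qquad L=\lceil C_0\log N\rceil,\qquad D=48h^2NL/\delta .
\]
The constant $C_0$ is taken large enough that
\begin{equation}\label{eq:L}
L\ge\max\{256,k\},\qquad (3/2)^L>(1+4L^6D)^k,
\end{equation}
and that \eqref{eq:small} below holds.

Like \cite{breckling}, we compare readings with a fixed center $x_0\in\Omega$, but we visit it at random times. A \emph{differenced reading} at $x$ uses one pulse. With probability $1/2$ we read at $x$ and set $Y_t=2G_t$. Otherwise we read at $x_0$ and set $Y_t=-2G_t$. Define
\[
g_w(x)=w\cdot\big(\bff(x)-\bff(x_0)\big).
\]
The background cancels in expectation. Conditionally on everything before this coin toss,
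\begin{equation}\label{eq:diff}
E[Y_t]=g_{\bT(t)}(x)\in[-1,1],\qquad E[Y_t^2]\le20 .
\end{equation}

\subsection{The Components of the Scheme}

A \emph{question} is a pair $(x,u)$ with $x\in\Omega$ and $0<u\le1$. Its \emph{cost} is $u^{-2}$. A vector $w$ \emph{fits} an answer $y$ to this question if $|y-g_w(x)|\le u$. Our first component runs $\A$ from approximate answers, whose errors need not have mean zero.

\begin{definition}[The Questioner $\Q$]\label{def:Q}
Let $u_i=2^{-i}(12h)^{-1/2}$. When $\A$ wants a reading at $x$, ask the level-$0$ question $(x,u_0)$. After receiving the answer $y_i$ at level $i$, toss a fresh coin and go on to $(x,u_{i+1})$ with probability $1/4$. If the last level is $I$, give $\A$ the reading
\[
y_0+\sum_{i=1}^I4^i(y_i-y_{i-1}).
\]
If the next question would be at level $h$, or would bring the cost of the run above $D/L$, abandon the run and take $x_0$ as its output. Perform $L$ such runs in succession and list their outputs.
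\end{definition}

The questions of $\Q$ always cost at most $D$ in total. To answer them we keep $L$ \emph{reference positions} $p_1,\dots,p_L$, and we write
\[
z(w)=\big(g_w(p_1),\dots,g_w(p_L)\big)\in\R^L .
\]
This map is linear in $w$, and $\|z(w)\|\le\sqrt L$ for $w\in W$. We estimate by clipped means. With $\psi(y)=\max\{-1,\min\{y,1\}\}$, the \emph{clipped mean} of $\xi_1,\dots,\xi_m$ with variance parameter $V$ is
\begin{equation}\label{eq:clip}
\frac{\beta}{m}\sum_{t=1}^m\psi(\xi_t/\beta),\qquad \beta=\sqrt{mV/L}.
\end{equation}

\begin{definition}[Windows]\label{def:window}
A \emph{request} is a nonempty list of questions $(x_j,u_j)$ of total cost at most $D$. Its \emph{resolution} is $v=(\sum_ju_j^{-2})^{-1/2}$. A \emph{window} for the request consists of $m=\lceil L^{10}/v^2\rceil$ pulses, which need not be consecutive.

At each of these pulses, select one item: each reference $p_i$ with probability $1/(2L)$, and each $x_j$ with probability $v^2/(2u_j^2)$. Take a differenced reading there. For an item with selection probability $\gamma$, put $\xi_t=Y_t/\gamma$ if it was selected and $\xi_t=0$ otherwise. When the window is full, the clipped means with $V=20/\gamma$ give values $\hat y_j$ for the questions and a vector $\hat z\in\R^L$ for the references.
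\end{definition}

These values estimate $g_{\bar w}(x_j)$ and $z(\bar w)$, where $\bar w\in W$ is the average of $\bT(t)$ over the window. We will sort the pulses so that the windows serving one copy of $\Q$ have nearly proportional vectors $z(\bar w)$.

Let $H\subset\R^L$ be a $k$-dimensional subspace, which is our current guess for the range of $z$. Let $\Pi$ be the orthogonal projection onto $H$, and let $K=\{\zeta\in H:\|\zeta\|\le\sqrt L\}$.

\begin{definition}[Cells]\label{def:cells}
Put $\epsilon=L^{-2}D^{-1/2}$. The \emph{labels} are $c=0$ and the vectors $c=2^{-i}\sqrt L\,\theta$, where $1\le i\le L$ and $\theta$ ranges over a smallest $(\epsilon/\sqrt L)$-net of the unit sphere of $H$. The \emph{cell} $S_c$ is the set of points of $H$ within distance $\epsilon$ of the segment $\{\alpha c:1\le\alpha\le2\}$.
\end{definition}

The cells are compact and convex. They cover $K$, because \eqref{eq:L} gives $2^{-L}\sqrt L\le\epsilon$. Their number $M$ does not depend on $H$, and
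\begin{equation}\label{eq:M}
M=O\big(L\,(L^5D)^{(k-1)/2}\big).
\end{equation}

\begin{definition}[The Forecast]\label{def:forecast}
Set $\hat\zeta_t=2LY_t\,\Pi e_i$ if reference $i$ is selected at pulse $t$, and $\hat\zeta_t=0$ otherwise. Here $e_i$ is the $i$th basis vector of $\R^L$.

Each cell has one open window. Let $s_c$ be the number of pulses it has received, and let $Z_c$ be the sum of their $\hat\zeta_t$. Let $\rho_c$ be $Z_c$ minus its nearest point in $s_cS_c$, and let $\chi_c\in S_c$ maximize $\rho_c\cdot\chi$ over $\chi\in S_c$. A \emph{forecast} is a probability vector $\pi$ on the cells such that
\begin{equation}\label{eq:forecast}
\sum_c\pi_c\,\rho_c\cdot(\zeta-\chi_c)\le0\qquad\text{for all }\zeta\in K .
\end{equation}
\end{definition}

A forecast always exists. Each $\zeta\in K$ lies in some $S_c$, and for that cell $\rho_c\cdot(\zeta-\chi_c)\le0$. The left side of \eqref{eq:forecast} is affine in $\pi$ and in $\zeta$, so the minimax theorem applies.

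\subsection{The Correcting Scheme}

The references may miss a mode that matters. For this reason each finished copy of $\Q$ undergoes an \emph{audit}, which is a single request containing all of its questions.

\begin{alg}[Mode-Corrected Alignment]\label{alg}
Start with every reference equal to $x_0$, an arbitrary $k$-dimensional $H$, and an empty record. Proceed in \emph{stages}. At the start of a stage, drop all earlier copies and windows. Give each cell a fresh copy of $\Q$, and open a window for its first question.

At each pulse, draw a cell from a forecast and spend the pulse on that cell's window. When the window of cell $c$ is full, let $v$ be its resolution and do the following.
\begin{enumerate}
\item If $\dist(\hat z,H)>v/L^2$, add $(\hat z,v)$ to the record. Replace $H$ by a $k$-dimensional subspace such that $\dist(\hat z',H)\le v'/L^3$ for every recorded pair $(\hat z',v')$. Start a new stage.
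\item Otherwise, if no $\alpha\in[1,2]$ satisfies $\|\hat z-\alpha c\|\le v/L$, \emph{discard} the window and open another for the same request.
\item Otherwise, \emph{accept} the window. Choose such an $\alpha$ and form the \emph{corrected values} $\hat y_j/\alpha$.
\begin{enumerate}
\item If the request was not an audit, give the corrected value to the copy as its answer. Open a window for its next question, or for its audit if it has finished.
\item If the request was an audit, and each corrected value is within $u_j/2$ of the answer given earlier, stop. Return a uniformly random entry of the copy's list.
\item If the request was an audit and this comparison fails for some $j$, put that $x_j$ in the next unused reference slot. Erase the record and start a new stage.
\end{enumerate}
\end{enumerate}
Give up and return $x_0$ if an instruction cannot be carried out, if more than $L^2$ stages are needed, or after $n=\lceil9L^{12}DM\rceil$ pulses.
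\end{alg}

\begin{thm}[Cost of Correcting an Arbitrary Procedure]\label{thm:upper}
Fix $k\ge1$ and $\delta\in(0,1/3)$, and consider any problem with $k$ modes as in Definitions~\ref{def:problem} and~\ref{def:beams}. Suppose that $\A$ takes at most $N\ge2$ readings and fails with probability at most $\delta$ for every instance, steady beam and admissible noise. Then Algorithm~\ref{alg} uses
\[
n=O\big(N^{(k+1)/2}(\log N)^{4k+12}\big)
\]
pulses and fails with probability at most $2\delta$ for every instance, fluctuating beam and admissible noise. It requires only $k$, $N$, $\delta$ and the ability to run $\A$.
\end{thm}

The exponent has a simple source. Ignoring logarithms, a copy of $\Q$ needs $N$ pulses and its finest tolerance is $N^{-1/2}$. Division by $\alpha$ removes one of the $k$ amplitude coordinates, which leaves $N^{(k-1)/2}$ cells. Few pulses are discarded and few stages occur, so one of the copies must finish.

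\section{Alignment on a Worst-Case Beamline}\label{sec:hard}

Running one copy per cell may seem wasteful, since readings of one position under several mixtures determine its response to every mixture in their span. We now show that, in general, the waste cannot be avoided.

\subsection{Building the Transmission Profiles}

Let $q=k-1$ and $W=\{w\ge0:\sum_iw_i=1\}$, and write $\tilde w=(w_1,\dots,w_q)$. An affine function of $\tilde w$ with values in $[0,1]$ on $W$ equals $w\cdot\bff$ for a unique $\bff\in[0,1]^k$. It therefore suffices to give the transmission $w\cdot\bff(x)$ at each position.

Let $J$ be a large power of two. Put $\Lambda=14kJ^2$ and $b=\lceil C_1\log J\rceil$, where $C_1$ is a large constant. For $1\le\ell\le\Lambda$, define the \emph{margin}
\[
\eta_\ell=\min\{2^{-i}:\ i\in\mathbb{Z},\ 1\le2^i\le J,\ 4^i\text{ divides }\ell\}.
\]
Small margins are rare, and
\begin{equation}\label{eq:margins}
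\sum_{\ell\le\Lambda}\eta_\ell^{-2}\le\Lambda(1+\log_2J).
\end{equation}

Each $c\in\{0,1/J,\dots,1\}^q$ indexes a \emph{chain}. Link $\ell\le\Lambda$ of this chain has a \emph{secret} $s_{c,\ell}\in\{0,1\}^b$ and \emph{masks} $\omega_{c,\ell,i}\in[-1,1]^q$ for $i\le b$. We put $s_{c,0}=0$. There are three kinds of position.
\begin{enumerate}
\item Link $\ell\le\Lambda$ has positions $(c,\ell,p,i)$, with a \emph{password} $p\in\{0,1\}^b$ and $i\le b$. The transmission is zero unless $p=s_{c,\ell-1}$, in which case it is
\begin{equation}\label{eq:link}
\frac18\Big(2+\eta_\ell\,s_{c,\ell,i}+\frac1{4k}(\tilde w-c)\cdot\omega_{c,\ell,i}\Big).
\end{equation}
\item Link $\Lambda+1$ has positions $(c,\Lambda+1,p)$. The transmission is one if $p=s_{c,\Lambda}$, and zero otherwise.
\item One known position has transmission zero, and $k$ known positions have transmissions $w_1/2,\dots,w_k/2$.
\end{enumerate}
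The acceptable positions are those with transmission one. They maximize every $f_i$, and all other positions have transmission at most $1/2$. The problem consists of all choices of secrets and masks. When $k=1$ there is one chain and there are no masks.

\subsection{The Cost of Solving the Problem}

On a steady beam, the masks of the chain nearest to $\tilde w$ are smaller than every margin, so that chain can be read from end to end. At distance of order $r/J$ from a chain, about one link in every $(J/r)^2$ is hidden by its masks. A change in the beam may reveal the link currently being read, but it cannot reveal a link whose password is still unknown. Because $\sum_rr^{-2}$ converges, a beam that sweeps past a chain allows only $O(J^2)$ links of progress on it.

\begin{thm}[A Matching Lower Bound]\label{thm:lower}
Fix $k\ge1$ and $\delta\in(0,1/3)$. There is a constant $c_0>0$ such that, for every sufficiently large $N$, some problem with $k$ modes and finitely many positions has the following properties.
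\begin{enumerate}
\item[(a)] There is a procedure with at most $N$ readings that fails with probability at most $\delta$ for every instance, steady beam and admissible noise.
\item[(b)] There is a deterministic amplitude sequence on which every procedure with at most
\[
c_0\big(N/\log^3N\big)^{(k+1)/2}
\]
readings succeeds with probability at most $\delta$ on some instance.
\end{enumerate}
Part (b) holds with no noise, no background and constant total intensity, even if the amplitude sequence is known in advance. Consecutive amplitude vectors differ by $O(N^{-1/2}\log^{3/2}N)$.
\end{thm}

The example can be placed in $\R^4$ with smooth profiles. Replace the positions by known smooth bumps of height one with disjoint supports, each scaled by the corresponding transmission. A noiseless reading inside a bump is then a known multiple of the reading at its peak.

Since $\delta<1-2\delta$, the two theorems give the law \eqref{eq:law}.

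\begin{cor}[The Price of $k$ Fluctuating Modes]
Fix $k\ge1$ and $\delta\in(0,1/3)$. Let $n_k(N)$ be the least $n$ such that every problem satisfying the hypothesis of Theorem~\ref{thm:upper} can be solved on all fluctuating beams with $n$ pulses and failure probability at most $2\delta$. Then $n_k(N)$ equals $N^{(k+1)/2}$ up to powers of $\log N$.
\end{cor}

\section{Conclusions}\label{sec:concl}

The center samples of \cite{breckling} are an instance of a general principle. Under the hypotheses of Theorem~\ref{thm:upper}, interleaved reference readings protect any steady-beam procedure against a fluctuating intensity and background at polylogarithmic cost. The same principle applies to a fluctuating mixture of modes, where each additional mode costs a factor of $\sqrt N$ in the worst case.

These results count pulses. They do not charge for motor travel or computation, and the logarithmic factors are too large for Algorithm~\ref{alg} to be used as written. The benchmark $N$ must cover the dimmest beam in $W'$, so the upper bound is informative when the intensity stays away from zero. The lower bound rules out a better universal correction, but it does not say that Gaussian profiles are this hard. Finally, the steady procedure must tolerate all martingale noise of bounded variance. We have not determined the exponent for procedures guaranteed only under independent Gaussian noise.

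\appendix
\section{Accuracy and Cost Estimates}

We prove four lemmas and then combine them to obtain Theorem~\ref{thm:upper}.

\begin{lemma}[Error of a Clipped Mean]\label{lem:clip}
Let $\xi_1,\dots,\xi_m$ be adapted, with conditional means $\mu_t$ and conditional second moments at most $V$. For any $L>0$, with probability at least $1-2e^{-L}$, the estimate \eqref{eq:clip} is within $2\sqrt{VL/m}$ of $m^{-1}\sum_t\mu_t$.
\end{lemma}

\begin{proof}
For all real $y$ we have $e^{\psi(y)}\le1+y+y^2$. Since $\psi$ is odd, the conditional mean of $e^{\pm\psi(\xi_t/\beta)}$ is at most $\exp(\pm\mu_t/\beta+V/\beta^2)$. By Markov's inequality, each of the two sums $\pm\sum_t(\psi(\xi_t/\beta)-\mu_t/\beta)$ exceeds $mV/\beta^2+L=2L$ with probability at most $e^{-L}$. Multiply by $\beta/m$.
\end{proof}

In the next lemma, the fitting vector may be chosen after the whole exchange has been seen.

\begin{lemma}[Consistent Answers Suffice]\label{lem:Q}
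Let $\Q$ be answered by any rule that does not anticipate its coin tosses and that may stop answering. Consider the event that $\Q$ finishes, that a single $w\in W'$ fits all of its answers, and that more than $7\delta L/4$ entries of its list are unacceptable. This event has probability at most $(3\sqrt D)^ke^{-\delta^2L/8}$.
\end{lemma}

\begin{proof}
First fix $w\in W'$, and suppose that every question $(x,u)$ is answered within $2u$ of $g_w(x)$. Consider one run of $\A$, conditionally on the earlier runs. For the analysis, continue the run even if it is abandoned. Answer the additional questions exactly, and never go beyond level $h$.

For one reading at $x$, put $\lambda_i=4^i\mathbf{1}\{I\ge i\}$. Put $d_i=y_i-g_w(x)$ if level $i$ is reached, and $d_i=0$ otherwise. Then $d_h=0$, and summation by parts shows that the reading equals
\[
g_w(x)+\sum_{i=0}^{h-1}d_i(\lambda_i-\lambda_{i+1}).
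\]
The answer $y_i$ is given before the coin that decides whether to continue, so the summands are martingale differences. Given that level $i$ is reached, $\lambda_i-\lambda_{i+1}$ has second moment $3\cdot16^i$. The noise therefore has conditional mean zero and conditional variance at most
\[
\sum_{i<h}4^{-i}(2u_i)^2\cdot3\cdot16^i=1 .
\]
Thus $\A$ sees a steady beam with amplitudes $w$ and background $-w\cdot\bff(x_0)$, and it fails with probability at most $\delta$.

Level $h$ is reached with probability at most $N4^{-h}\le\delta/4$. The expected cost of the questions below level $h$ is at most $12h^2N$, so their cost exceeds $D/L$ with probability at most $\delta/4$. Hence each listed output is unacceptable with conditional probability at most $3\delta/2$. By the Azuma--Hoeffding inequality, more than $7\delta L/4$ outputs are unacceptable with probability at most $e^{-\delta^2L/8}$.

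Now take an arbitrary answering rule. Choose a $D^{-1/2}$-net of $W'$ in the norm $\|\cdot\|_1$, consisting of at most $(3\sqrt D)^k$ points of $W'$. For each net point $w$, modify the rule so that it answers exactly $g_w(x)$ from the first time it would stop or would miss $g_w(x)$ by more than $2u$. The preceding bound applies to each modified rule.

Every question has $u\ge D^{-1/2}$. So if $\Q$ finishes and some vector of $W'$ fits all its answers, then the modification for a nearest net point never takes effect. A union bound over the net completes the proof.
\end{proof}

Write $\zeta_t=\Pi z(\bT(t))\in K$, using the references and the subspace in force at pulse $t$.

\begin{lemma}[Calibration of the Windows]\label{lem:cal}
For each window of Algorithm~\ref{alg}, full or not, let $s$ be its final number of pulses and $S$ its cell. Then
\[
E\sum_{\text{windows}}\dist\Big(\sum_{t\in\text{window}}\zeta_t,\ sS\Big)^2\le260L^2n .
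\]
\end{lemma}

\begin{proof}
Condition on the past, on the beam at pulse $t$, and on the cell drawn. By \eqref{eq:diff}, $\hat\zeta_t$ has mean $\zeta_t$ and $E\|\hat\zeta_t\|^2\le40L^2$.

For each window let $Z$ be the sum of its $\hat\zeta_t$. Let $\Phi$ be the sum of $\dist(Z,sS)^2$ over all windows opened so far, evaluated at their current contents. Opening a window adds zero to $\Phi$. Convexity gives $s_cS_c+S_c=(s_c+1)S_c$. So if pulse $t$ goes to cell $c$, then $\Phi$ increases by at most
\[
\|\rho_c+\hat\zeta_t-\chi_c\|^2-\|\rho_c\|^2
=2\rho_c\cdot(\hat\zeta_t-\chi_c)+\|\hat\zeta_t-\chi_c\|^2 .
\]
The vector $\zeta_t$ does not depend on the draw of $c$. By \eqref{eq:forecast}, the first term on the right has nonpositive expectation. Since $\|\chi_c\|\le2\sqrt L$, the second has expectation at most $80L^2+8L\le90L^2$. The final value of $\Phi$ therefore has expectation at most $90L^2n$.

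The errors $\hat\zeta_t-\zeta_t$ are martingale differences, even given the cell. Expanding the squares one pulse at a time gives
\[
E\sum_{\text{windows}}\Big\|Z-\sum_{t\in\text{window}}\zeta_t\Big\|^2\le40L^2n .
\]
The claim follows from the triangle inequality and $(a+b)^2\le2a^2+2b^2$.
\end{proof}

The last lemma is a standard determinant estimate; compare \cite{russo}.

\begin{lemma}[Few New Directions]\label{lem:det}
Let $a_1,b_1,\dots,a_r,b_r$ lie in a Euclidean space of dimension at most $k$. Suppose that $\|a_i\|\le R_a$ and $\|b_i\|\le R_b$, where $R_a^2R_b^2\le4L^5D$. If $|a_i\cdot b_i|\ge1$ for all $i$, and $|a_j\cdot b_i|\le L^{-1/2}$ for all $j<i$, then $r<L$.
\end{lemma}

\begin{proof}
Suppose $r\ge L$, and let $V_i=R_b^{-2}\,\mathrm{Id}+\sum_{j<i}a_ja_j^{\mathsf T}$. For $i\le L$ we have $b_i^{\mathsf T}V_ib_i\le2$, so the Cauchy--Schwarz inequality gives $a_i^{\mathsf T}V_i^{-1}a_i\ge1/2$. Hence $\det V_{i+1}\ge\frac32\det V_i$. It follows that
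\[
(3/2)^L\le\frac{\det V_{L+1}}{\det V_1}\le(1+LR_a^2R_b^2)^k,
\]
which contradicts \eqref{eq:L}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume that $\A$ takes at least one reading. We have $D=O(NL^3)$, so \eqref{eq:M} gives the stated bound on $n$. It remains to bound the failure probability.

\medskip\noindent\emph{Step 1: the windows are accurate.}
Apply Lemma~\ref{lem:clip} to each item of each window. We condition at each pulse on the cell drawn, and we pad unfinished windows with zeros. The resulting error bounds are at most $13L^{-9/2}u_j$ for a question and $13L^{-4}v$ for a reference.

At most $n+L^2M\le2n$ windows are opened, and each has at most $L+D$ items. So there is an event $\mathcal E$, of probability at least $1-4n(L+D)e^{-L}$, on which every full window satisfies
\begin{equation}\label{eq:acc}
|\hat y_j-g_{\bar w}(x_j)|\le u_j/L^3,\qquad\|\hat z-z(\bar w)\|\le v/L^3 .
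\end{equation}
For an accepted window put $w^\circ=\bar w/\alpha$. This vector lies in $W'$ because $W$ is convex. On $\mathcal E$,
\begin{equation}\label{eq:accepted}
|\hat y_j/\alpha-g_{w^\circ}(x_j)|\le u_j/L^3,\qquad\|z(w^\circ)-c\|\le2v/L .
\end{equation}
We will also use that $D^{-1/2}\le v\le u_j$ for every request.

\medskip\noindent\emph{Step 2: on $\mathcal E$ there are at most $L^2$ stages.}
Consider a period during which the references do not change. Any $k$-dimensional subspace containing $z(\R^k)$ satisfies the requirement in instruction~1, so that instruction can always be carried out.

Let $(\hat z_i,v_i)$ be the $i$th pair recorded in this period, let $\bar w_i$ be the average amplitude of its window, and let $H_i$ be the subspace it caused us to replace. There is a unit vector $\nu_i\perp H_i$ with $\nu_i\cdot\hat z_i>v_i/L^2$. For $j<i$, the choice of $H_i$ gives $|\nu_i\cdot\hat z_j|\le v_j/L^3$. Put $a_i=z(\bar w_i)/v_i$, and let $b_i$ be the projection of $2L^2\nu_i$ onto $z(\R^k)$. By \eqref{eq:acc},
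\[
a_i\cdot b_i\ge2-2/L\ge1,\qquad|a_j\cdot b_i|\le4/L\quad(j<i).
\]
Lemma~\ref{lem:det} applies with $R_a=\sqrt{LD}$ and $R_b=2L^2$. So fewer than $L$ pairs are recorded in the period.

Next suppose that an audit fails at the question $(x,u)$. Let $d$ be the difference between the vector $w^\circ$ of the window that answered this question and the vector $w^\circ$ of the audit. Both windows belong to the same cell in the same stage. By \eqref{eq:accepted},
\[
|g_d(x)|\ge u/2-2u/L^3\ge u/4,\qquad\|z(d)\|\le4u/L .
\]
For the $i$th failed audit put $a_i=\bff(x)-\bff(x_0)$ and $b_i=4d/u$. Then $|a_i\cdot b_i|\ge1$. The positions from earlier failed audits are among the references, so $|a_j\cdot b_i|\le16/L\le L^{-1/2}$ for $j<i$. Lemma~\ref{lem:det} applies with $R_a=\sqrt k$ and $R_b=8\sqrt D$. So fewer than $L$ audits fail, and the reference slots are never exhausted.

There are thus at most $L$ periods, each containing at most $L$ stages.

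\medskip\noindent\emph{Step 3: few pulses are discarded.}
On $\mathcal E$, a discarded window satisfies $\|\Pi z(\bar w)-\hat z\|\le v/L^3+v/L^2$. Its vector $\hat z$ is farther than $v/L$ from the segment defining $S_c$, and $\epsilon\le v/L^2$. Hence $\dist(\Pi z(\bar w),S_c)\ge v/(2L)$. If the window has $m$ pulses, its term in Lemma~\ref{lem:cal} is at least
\[
\frac{m^2v^2}{4L^2}\ge\frac{mL^8}{4}.
\]
Let $n_{\rm d}$ be the total number of pulses in discarded windows. Lemma~\ref{lem:cal} and Markov's inequality give
\[
P\big(\mathcal E\cap\{n_{\rm d}\ge n/2\}\big)\le2080L^{-6}.
\]

\medskip\noindent\emph{Step 4: some copy passes its audit.}
Each request has at most one window that is not discarded, counting unfinished windows. The requests of one copy, including its audit, satisfy $\sum v^{-2}\le2D$. One copy therefore uses at most $4L^{10}D$ pulses outside discarded windows. There are at most $L^2M$ copies, so these pulses number at most $4L^{12}DM<n/2$.

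Consequently, on $\mathcal E\cap\{n_{\rm d}<n/2\}$ the algorithm does not run out of pulses. By Step~2 it does not give up for any other reason. It must stop through instruction~3(b).

\medskip\noindent\emph{Step 5: the output is acceptable.}
On $\mathcal E$, the vector $w^\circ\in W'$ of a passed audit fits every answer given to that copy, since $u_j/2+u_j/L^3\le u_j$. Apply Lemma~\ref{lem:Q} to each of the at most $L^2M\le n$ copies. Outside an event of probability at most
\begin{equation}\label{eq:small}
4n(L+D)e^{-L}+2080L^{-6}+n(3\sqrt D)^ke^{-\delta^2L/8}\le\delta/4,
\end{equation}
the algorithm draws its output from a list in which at most a fraction $7\delta/4$ of the entries are unacceptable. Inequality \eqref{eq:small} holds for large $C_0$, because $\log n$ and $\log D$ are $O(\log N+\log L)$ with constants independent of $C_0$. The total failure probability is at most $2\delta$.
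\end{proof}

\section{Estimates for the Worst-Case Beamline}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use the problem of Section~\ref{sec:hard}.

\medskip\noindent\emph{Step 1: a steady procedure.}
Write the steady amplitudes as $\gamma w$, with $w\in W$ and $\gamma\in[1/2,1]$. Readings have second moment at most $5$. By Lemma~\ref{lem:clip}, $O(\eta^{-2}\log J)$ readings estimate the mean at one position within $\eta\le1$, except with probability $\delta/(b\Lambda+k+1)$.

Estimate the means at the $k+1$ known positions within a small constant times $1/J$. This determines $B$, $\gamma$ and $w$ to the same order, and it gives a chain $c$ with $\|\tilde w-c\|_\infty\le1/J$. On this chain, the mask term inside the parentheses of \eqref{eq:link} has absolute value at most $1/(4J)\le\eta_\ell/4$.

Given $s_{c,\ell-1}$, estimate the mean at each position $(c,\ell,s_{c,\ell-1},i)$ within a small constant times $\eta_\ell$. Since $\eta_\ell\ge1/J$, this determines the parenthesis in \eqref{eq:link} within $\eta_\ell/8$. Comparing it with $2+\eta_\ell/2$ gives $s_{c,\ell,i}$. After link $\Lambda$, return $(c,\Lambda+1,s_{c,\Lambda})$.

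This procedure fails with probability at most $\delta$. By \eqref{eq:margins} it takes at most $C_2J^2\log^3J$ readings for some constant $C_2$. Choose $J$ to be the largest power of two for which this bound is at most $N$. Then (a) holds, and $J^2$ has the order $N/\log^3N$.

\medskip\noindent\emph{Step 2: the fluctuating beam.}
Put $\sigma=8k/J$ and $R=\lfloor J/(8k^2)\rfloor$. Let $\tilde w$ visit every point of $\{\sigma,2\sigma,\dots,R\sigma\}^q$ in serpentine raster order, with $w_1$ varying slowest. It stays at each point for $J^2$ pulses. These points correspond to elements of $W$, and consecutive points differ by $\sigma$ in one coordinate. The sweep lasts $n=R^qJ^2$ pulses, which has the order $J^{k+1}$. There is no noise and no background.

Fix a chain $c$, and let $a_j$ be a raster value nearest to $c_j$. For $j\le q$ and a raster value $y\ne a_j$, let $I_{j,y}$ be the set of pulses at which
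\[
w_1=a_1,\quad\dots,\quad w_{j-1}=a_{j-1},\quad w_j=y .
\]
Each $I_{j,y}$ is an interval of time. Together with the $J^2$ pulses at which $\tilde w=(a_1,\dots,a_q)$, these intervals partition the sweep.

Write $|y-a_j|=r\sigma$, so that $1\le r\le J$. By the choice of $a_j$,
\begin{equation}\label{eq:far}
\frac{|y-c_j|}{4k}\ge\frac{r\sigma}{8k}=\frac rJ .
\end{equation}
Call link $\ell\le\Lambda$ \emph{locked} during $I_{j,y}$ if $\eta_\ell\le r/J$. Let $2^i$ be the least power of two that is at least $J/r$. Every link $\ell\le\Lambda$ divisible by $4^i$ is locked, and $4^i\le4J^2/r^2$.

\medskip\noindent\emph{Step 3: a locked link stops progress.}
Fix a procedure with at most $n$ readings. Treat its output as one further chosen position, which receives no reading. Draw all secret bits and mask coordinates independently and uniformly. A link is \emph{entered} when one of its positions with the correct password is first chosen.

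We bound the probabilities of two kinds of event. The first is that link $\ell+1$ of chain $c$ is entered while link $\ell$ has not been. Consider the modified experiment in which both links always read zero. On the event in question, the real and modified experiments agree through the choice that enters link $\ell+1$. In the modified experiment, the chosen positions are independent of $s_{c,\ell}$. So this event has probability at most $(n+1)2^{-b}$.

The second is that a link $\ell$ which is locked during $I_{j,y}$ is entered in that interval, and link $\ell+1$ is entered in the same interval. Consider the modified experiment in which link $\ell+1$ always reads zero, link $\ell$ reads zero before $I_{j,y}$, and everything stops at the end of $I_{j,y}$. On the event in question, the two experiments again agree through the choice that enters link $\ell+1$.

Condition on all randomness except $s_{c,\ell}$ and the $j$th coordinates of the masks of this link. The modified experiment depends on these remaining variables only through the numbers
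\[
\eta_\ell\,s_{c,\ell,i}+\frac{y-c_j}{4k}\,(\omega_{c,\ell,i})_j,\qquad i=1,\dots,b .
\]
By \eqref{eq:far}, the second term is uniform on an interval of length at least $2\eta_\ell$. The two laws corresponding to the two values of a bit thus have total variation distance at most $1/2$. Each bit can be guessed with probability at most $3/4$, and by independence the whole secret can be guessed with probability at most $(3/4)^b$. So this event has probability at most $n(3/4)^b$.

There are at most $(J+1)^q\Lambda(1+qR)$ events of the two kinds. For large $C_1$, the probability that any of them occurs is at most $\delta$.

\medskip\noindent\emph{Step 4: no chain is completed.}
Suppose that none of these events occurs. Then the links of each chain are entered in order. Among the links entered during $I_{j,y}$, only the last can be locked, so there are at most $4J^2/r^2$ of them. For each $j$ and $r$ there are at most two values of $y$. The remaining $J^2$ pulses and the output enter at most one link each. The number of links entered on any chain is therefore at most
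\[
J^2+1+2q\sum_{r\ge1}\frac{4J^2}{r^2}\le(2+14q)J^2\le\Lambda .
\]
Link $\Lambda+1$ is never entered, so the output is unacceptable.

The success probability, averaged over instances, is at most $\delta$. It is therefore at most $\delta$ on some instance. Since $n$ has the order $(N/\log^3N)^{(k+1)/2}$ and $\sigma=O(N^{-1/2}\log^{3/2}N)$, this proves (b) and the remaining assertions.
\end{proof}

\end{document}
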